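# Peer-to-Peer Sharing over Many Connections: Sustainability and Efficiency Limits of Social Norms

Claude

*Autonomous unpublished manuscript*

*Abstract*—Social norms deter free-riding in Peer-to-Peer (P2P) networks by tying a peer's service to its reputation. Zhang and van der Schaar characterized the sustainable protocols in one family of social norms, and found that service errors cap the number of connections a peer may use. We study their model with any finite reputation set, any social strategy, and any randomized reputation scheme based on the number of undelivered uploads. As in their analysis, the population is a continuum in steady state, each peer carries its mean upload load, and servers do not detect errors during a period. Let $c$ be the cost of an upload, $\rho$ its expected benefit, $\varepsilon$ the error probability, $\delta$ the discount factor, and $n$ the number of requests per peer and period. For every $n\ge 1/(1-\varepsilon)$, we prove that sharing is sustainable if and only if $c\le\delta\rho$. We then fix the other parameters and let $n$ grow. If $c<\delta\rho$, the least welfare loss is $e^{-\Theta(n)}$, and three reputations achieve this order. We find the exact exponent when $\delta(1+\delta)\rho/2\le c<\delta\rho$. At $c=\delta\rho$ the least loss has order $\sqrt{n/\ln n}$, and we find its constant. For the original threshold strategies, combined with arbitrary schemes, we give the exact sustainability condition for every $n$ and show that extra connections never hurt. When $c<\delta\rho$, their least loss has order $\sqrt{n/\ln n}$, again with an exact constant.

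## I. INTRODUCTION

P2P multimedia systems cut a video into chunks and let each peer fetch many chunks in parallel. An upload is costly to the peer who makes it and useful only to the peer who receives it. Self-interested peers therefore free-ride unless the protocol gives them a reason to contribute.

One remedy is pricing. Token systems approach full efficiency when peers become very patient or the benefit to cost ratio becomes very large [5]. Another is indirect reciprocity, formalized by the social norms of Kandori [3]. Norms with noisy records were designed for online communities in [2] and studied in general large populations in [6]. Xiao and van der Schaar [4] showed that nonstationary rating mechanisms approach the social optimum despite report errors, with one request per period and a discount factor tending to 1.

Multimedia sharing differs in that each peer has $b$ concurrent connections and makes $n=\lambda b$ requests per period. Zhang and van der Schaar [1] analyzed this case for protocols that suspend a peer for $h$ periods after any undelivered upload. Their main result [1, Propositions 1 and 2; see (47) there] can be rearranged to say that such a protocol is sustainable exactly when

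$$\frac cr\le \delta(1-\varepsilon)^{n+1}\frac{1-\delta^{h}}{1-\delta^{h+1}},\tag{1}$$

where $r$ is the value of a chunk. Thus sharing requires $c/r<\delta(1-\varepsilon)^2$, and $b$ must stay below a constant.

Work on other games suggests that simultaneous transactions should help. Pooling signals saves on punishment [7]. Matsushima [8] proved that firms meeting in many markets can approach efficiency at a fixed discount factor, and Kobayashi and Ohta [9] studied optimal generalized trigger strategies in that setting. These two papers are the closest precedents for our treatment of threshold strategies. Exponential rates governed by Kullback–Leibler divergences are known for static contracts with many signals about one action from a fixed finite set [11]. Here the set of deviations grows with $n$, and a single refusal is almost invisible among $n\varepsilon$ errors.

In this paper we optimize over the social strategy and the reputation scheme together, at fixed $\delta$ and $\varepsilon$. To our knowledge, neither the exact sustainability boundary nor the optimal rate of convergence was known for this problem. Under the assumptions of Section II, we obtain the following.

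- *Sustainability*. For every $n\ge1/(1-\varepsilon)$, some social norm sustains sharing if and only if $c/r\le\delta(1-\varepsilon)$. There is no cap on the number of connections.

- *Efficiency*. Strictly inside this region, the least welfare loss is $e^{-\Theta(n)}$. For $\delta(1-\varepsilon)(1+\delta)/2\le c/r<\delta(1-\varepsilon)$ we determine the exponent, and three reputations attain it. On the boundary we determine the loss up to a factor $1+o(1)$.

- *Threshold strategies*. For the strategies of [1] with the best reputation scheme, we replace (1) by an exact condition that never becomes stricter as $n$ grows. When $c/r<\delta(1-\varepsilon)$, their least loss has order $\sqrt{n/\ln n}$. Suspensions alone therefore make the relative loss vanish, as in [8], but leave the absolute loss unbounded.

The exponential rate comes from rewarding good uploaders with a period free of uploads, whose cost is borne by other uploaders. The principle of transferring utility instead of destroying it is due to [13]. It appears in [4] as differential punishment, and in [5], where agents rich in tokens stop serving.

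Section II describes the model, and Section III states the design problem and the results. Section IV gives a numerical example, Section V discusses limitations, and Section VI concludes. The longer proofs are in the appendices.

## II. SYSTEM MODEL

*A. The network and the stage game*

There is a continuum of peers, and time is discrete. In each period every peer requests $n=\lambda b$ chunks, where $n$ is a positive integer. A server facing a request chooses $S$ (serve) or $NS$ (not serve). Serving costs $c>0$. The chunk is lost with probability $\varepsilon\in(0,1)$, independently across transactions, and otherwise gives the client a benefit $r$. We write $\rho=(1-\varepsilon)r$ and assume $\rho>c$. The discount factor is $\delta\in(0,1)$.

Clients report truthfully whether a chunk arrived, so the tracker cannot tell an error from a refusal. A server does not learn of its errors before the period ends. This is implicit in [1], where a peer pays for all $n$ uploads although one error already decides its punishment.

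*B. Social norms*

A social norm $\kappa$ has a finite reputation set $\Theta$, a social strategy $\sigma:\Theta\times\Theta\to\{S,NS\}$, and a reputation scheme $\tau$. The strategy prescribes the action $\sigma(\theta,\tilde\theta)$ to a $\theta$-server who meets a $\tilde\theta$-client. If $f$ of a $\theta$-peer's prescribed uploads are not delivered, its next reputation is drawn from $\tau(\cdot\mid\theta,f)$. Unprescribed uploads earn nothing, so they are never profitable and we ignore them.

The schemes analyzed in [1] keep only the bit $\mathbf 1\{f>0\}$. Counting needs no further reports, and is suggested without analysis in [1, Section VI.A]. Randomized schemes and reputation-dependent loads appear in [1, Sections III.D and III.E].

We evaluate a norm at a reputation distribution $\eta$ that is stationary under compliance, and regard $\eta$ as part of the norm. Requests are redirected uniformly at random until they reach a peer who is told to serve them. Hence the number $d(\theta)$ of uploads made to a $\theta$-peer is $n$ if a positive mass of peers is told to serve it, and $0$ otherwise. Following [1], each peer carries its mean upload load,

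$$u(\theta)=\sum_{\tilde\theta:\ \sigma(\theta,\tilde\theta)=S,\ d(\tilde\theta)=n}\frac{n\,\eta(\tilde\theta)}{\eta\{\theta':\sigma(\theta',\tilde\theta)=S\}}.\tag{2}$$

A fractional load is rounded at random, preserving its mean, before the peer acts. The outcome can be appended to the reputation, so we take $u(\theta)$ to be an integer. None of our constructions needs rounding. With $\mu=\eta\{\theta:d(\theta)=n\}$, uploads and downloads balance:

$$\sum_\theta\eta(\theta)u(\theta)=\sum_\theta\eta(\theta)d(\theta)=n\mu.\tag{3}$$

A *threshold norm* has $\Theta=\{0,\dots,L\}$, an arbitrary scheme $\tau$, and the strategy of [1]: serve if and only if $\theta\ge h$ and $\tilde\theta\ge h$. When $\mu>0$, active peers ($\theta\ge h$) have $d=u=n$, and inactive peers have $d=u=0$.

*C. Utilities*

A peer who refuses $k$ of its $u$ uploads has $F_{u,k}=k+\mathrm{Bin}(u-k,\varepsilon)$ undelivered chunks. For a function $\varphi$ on $\{0,\dots,u\}$, we write

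$$\varphi[k]=\mathbb E\,\varphi(F_{u,k}).$$

Let $V(\theta)$ be the expected discounted utility of a compliant $\theta$-peer, and put $W_\theta(f)=\sum_{\theta'}\tau(\theta'\mid\theta,f)V(\theta')$. Then

$$V(\theta)=\rho\,d(\theta)-c\,u(\theta)+\delta W_\theta[0].\tag{4}$$

The social utility $U_\kappa$ is the average one-period utility. By (3), (4) and stationarity,

$$U_\kappa=n\mu(\rho-c)=(1-\delta)\sum_\theta\eta(\theta)V(\theta).\tag{5}$$

The *loss* relative to full cooperation is $\Delta_\kappa=n(\rho-c)-U_\kappa=n(\rho-c)(1-\mu)$.

## III. OPTIMAL DESIGN OF SOCIAL NORMS

*A. Sustainability*

*Definition 1 (Social norm equilibrium).* A norm is a social norm equilibrium if no peer, whatever its reputation, gains from a unilateral deviation. It *sustains sharing* if in addition $U_\kappa>0$.

A single peer does not affect $\eta$, so it faces a finite discounted Markov decision problem. By the one-shot deviation principle, $\kappa$ is an equilibrium if and only if

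$$\delta\big(W_\theta[0]-W_\theta[k]\big)\ge kc\qquad\text{for all }\theta\text{ and }0\le k\le u(\theta).\tag{6}$$

**Lemma 1.** In an equilibrium, every $\theta$ satisfies $\rho\,d(\theta)\le V(\theta)\le n\rho/(1-\delta)$ and $c\,u(\theta)\le\delta W_\theta[0]$.

*Proof*: Taking $k=u(\theta)$ in (6) and using (4) gives $V(\theta)\ge\rho\,d(\theta)+\delta\min V$. Hence $\min V\ge0$, and so $V\ge\rho d$. By (4), this is equivalent to $c\,u(\theta)\le\delta W_\theta[0]$. The upper bound holds because no period yields more than $n\rho$. ∎

Every value of $f$ has positive probability under compliance. A peer therefore cannot leave the support of $\eta$, or a recurrent class within it, even by deviating. In all impossibility proofs we discard the reputations outside the support.

*B. The design problem*

The designer minimizes the loss subject to (6). Let $\Delta^*(n)$ be the infimum of $\Delta_\kappa$ over all equilibria, and $\Delta^*_{\rm th}(n)$ the infimum over equilibria that are threshold norms. Neither problem limits the number of reputations. We first determine when sharing is possible at all.

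**Proposition 1.** (1) If $c/r>\delta(1-\varepsilon)$, no social norm sustains sharing, for any $n$.

(2) If $c/r\le\delta(1-\varepsilon)$, then for every $n\ge1/(1-\varepsilon)$ a norm with two reputations sustains sharing.

*Proof*: See Appendix B. ∎

Compared with the best case $n=1$, $h\to\infty$ of (1), the admissible cost rises by the factor $1/(1-\varepsilon)$. The norm in part (2) uses only the one-bit record of [1]. The condition reads $c\le\delta\rho$: an upload today must be worth a download tomorrow.

*C. Characterizing the optimal loss*

Let $D(x\|\varepsilon)=x\ln\frac x\varepsilon+(1-x)\ln\frac{1-x}{1-\varepsilon}$, and define

$$I(p)=(1+p)\,D\!\left(\frac{\varepsilon+\delta p}{1+\delta p}\,\Big\|\,\varepsilon\right),\qquad s_n=\sqrt{\frac{\varepsilon\,n}{(1-\varepsilon)\ln n}}.\tag{7}$$

For $c<\delta\rho$, let $p^*$ be the largest $p\in(0,1]$ with $c(1+p)\le\delta\rho(1+\delta p)$. Note that $I(p)>0$ for $p>0$.

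**Proposition 2.** Fix $r,c,\varepsilon,\delta$ and let $n\to\infty$.

(1) If $c<\delta\rho$, there is a constant $C$ such that, for large $n$,

$$e^{-Cn}\le\Delta^*(n)\le e^{-(I(p^*)-o(1))n}.$$

Moreover, for each $p\in(0,p^*]$ there are equilibria with three reputations, loads at most $(1+p)n$, and loss at most $e^{-(I(p)-o(1))n}$.

(2) If $\delta(1+\delta)\rho/2\le c<\delta\rho$, then

$$\lim_{n\to\infty}-\frac1n\ln\Delta^*(n)=I(p^*),\qquad p^*=\frac{\delta\rho-c}{c-\delta^2\rho}.$$

(3) If $c=\delta\rho$, then $\Delta^*(n)=(1+o(1))(\rho-c)s_n$, and two reputations attain this.

*Proof*: See Appendix C. ∎

Together with Proposition 1, this shows that whenever any sharing is sustainable, the best social utility is a fraction $1-o(1)$ of the social optimum. Part (1) also shows that an arbitrarily small proportion of spare upload capacity gives an exponentially small loss.

The protocol behind part (1) has *excluded* peers (reputation 0), *working* peers (1) and *resting* peers (2). Only working peers serve, and they serve clients of reputations 1 and 2. Given $p,\beta\in(0,1)$, set

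$$u=\lfloor(1+p)n\rfloor,\qquad t=u\big(\varepsilon+(1-\varepsilon)\beta\big),\qquad \pi(f)=\min\{1,\ a(t-f)^+/u\},\tag{8}$$

where $a$ is chosen so that $\pi[0]=u/n-1$. Reputations change as follows.

(i) A working peer with $f>t$ is excluded. Otherwise it rests with probability $\pi(f)$ and keeps working with the remaining probability.

(ii) A resting peer works in the next period.

(iii) An excluded peer returns to work with probability $1/n$ per period.

A few refusals are deterred by the reduced chance of resting, which costs no social utility. Exclusion is needed only against refusing a fixed fraction of the load, and errors imitate that with exponentially small probability.

*D. Threshold strategies with general reputation schemes*

We now keep the strategies of [1] and optimize the scheme. A *cutoff rule* on $\{0,\dots,u\}$ is a function $\psi(f)=\min\{1,(f-t)^+\}$ with real $t\in[-1,u]$. Its *size* is $\psi[0]$, and there is exactly one cutoff rule of each size in $[0,1]$. For $\varphi:\{0,\dots,n\}\to[0,1]$, put

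$$\Phi(\varphi)=\frac{\delta\min\{n(\varphi[1]-\varphi[0]),\ \varphi(n)-\varphi[0]\}}{1-\delta+\delta\varphi[0]}.\tag{9}$$

Let $\Phi_n$ be the maximum of $\Phi$ over cutoff rules. This is a maximization over the single number $t$.

**Proposition 3.** (1) For every $n\ge1$, some threshold norm sustains sharing if and only if $c/(\rho-c)<\Phi_n$. Two reputations suffice.

(2) If a threshold equilibrium has active fraction $\mu>0$ with $n$ requests, then for every $n'>n$ some threshold equilibrium has active fraction $\mu$ with $n'$ requests.

*Proof*: See Appendix D. ∎

Part (2) reverses the design guideline of [1]. With a well-chosen scheme, sustainability can impose only a lower bound on $b$. The next result gives the price of keeping threshold strategies.

**Proposition 4.** Fix $r,c,\varepsilon,\delta$ with $c<\delta\rho$. As $n\to\infty$,

$$\Delta^*_{\rm th}(n)=(1+o(1))\,\frac c\delta\,s_n.$$

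A number of reputations independent of $n$ attains this.

*Proof*: See Appendix D. ∎

No reputation scheme can therefore give threshold strategies the exponential rate of Proposition 2. The social strategy itself has to change.

## IV. ILLUSTRATIVE EXAMPLE

Take $\delta=0.8$ and $\varepsilon=0.1$, values used in the experiments of [1]. Table 1 lists the supremum of the ratios $c/r$ at which sharing is sustainable, computed from (1) and Propositions 1 and 3. At $n=20$ it is $0.088$ for the protocols in (1), $0.700$ for the best threshold norm, and $0.720$ for the best norm.

Now let $c/r=0.648$. Condition (1) fails for every $n$ and $h$. Proposition 2(2) applies with $p^*=1$ and $I(1)=\ln(25/9)$, so the optimal loss is $(0.36+o(1))^n$.

## V. POSSIBLE EXTENSIONS AND FUTURE RESEARCH

*A. Remaining parameter ranges*

For $c<\delta(1+\delta)\rho/2$ we have proved that the loss is $e^{-\Theta(n)}$, but we have not determined the exponent. Longer rests and more reputations may improve it. For $n<1/(1-\varepsilon)$, we have not determined the exact sustainability boundary over all norms.

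*B. Information, loads and dynamics*

Proposition 1 and all our lower bounds on the loss remain valid if servers see their errors at once. The deviations we use ignore that information, and the norm in Proposition 1 has at most one upload per period. The other constructions rely on errors being unobserved within the period. Our constructions also assume that loads equal their means and that initial reputations are drawn from $\eta$. We have not studied fluctuating loads, convergence from other initial distributions, or altruistic and malicious peers.

## VI. CONCLUSIONS

In the model of [1], the cap on concurrent connections comes from punishing a peer for any single undelivered chunk. Over all the social norms of Section II, sharing is sustainable exactly when $c\le\delta\rho$, provided $n\ge1/(1-\varepsilon)$. When $c<\delta\rho$, threshold strategies lose order $\sqrt{n/\ln n}$ at best, while a norm with three reputations attains the optimal order $e^{-\Theta(n)}$.

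## APPENDIX A

### TWO LEMMAS ON BINOMIAL TESTS

For any $\varphi$ on $\{0,\dots,u\}$ and $0\le k<u$,

$$\varphi[k+1]-\varphi[k]=(1-\varepsilon)\,\mathbb E\big[\varphi(F_{u-1,k}+1)-\varphi(F_{u-1,k})\big],\tag{10}$$

$$\varphi[1]-\varphi[0]=\frac{\mathbb E\big[\varphi(F_{u,0})(F_{u,0}-u\varepsilon)\big]}{u\varepsilon}.\tag{11}$$

The first identity follows by conditioning on all uploads but one. The second holds because $\Pr(F_{u,1}=f)/\Pr(F_{u,0}=f)=f/(u\varepsilon)$.

The next lemma is a discrete form of the convex-then-concave shape that Bond and Gomes [10] used for multitask contracts.

**Lemma 2.** For a cutoff rule $\psi$ and $1\le k\le K\le u$,

$$\frac{\psi[k]-\psi[0]}k\ge\min\Big\{\psi[1]-\psi[0],\ \frac{\psi[K]-\psi[0]}K\Big\}.$$

*Proof*: Extend $\psi$ to all integers by its formula. Let $w(s)=\psi(u-s)-\psi(u-1-s)$ and $S_j\sim\mathrm{Bin}(j,1-\varepsilon)$. By (10),

$$e_k:=\psi[k+1]-\psi[k]=(1-\varepsilon)\,\mathbb E\,w(S_{u-1-k}).$$

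The function $w$ is nonnegative and supported on at most two adjacent integers. So there is an integer $s_0\ge0$ such that $g(s)=w(s+1)-w(s)$ is nonnegative for $0\le s<s_0$ and nonpositive for $s\ge s_0$. Also, $\mathbb E\,w(S_{j+1})-\mathbb E\,w(S_j)=(1-\varepsilon)\mathbb E\,g(S_j)$.

Suppose $\mathbb E\,g(S_j)<0$, so that $s_0\le j$. The ratio $\ell(s)=\Pr(S_{j+1}=s)/\Pr(S_j=s)=\varepsilon(j+1)/(j+1-s)$ increases on $\{0,\dots,j\}$. Since $g(j+1)\le0$,

$$\mathbb E\,g(S_{j+1})\le\mathbb E[g(S_j)\ell(S_j)]\le\ell(s_0)\,\mathbb E\,g(S_j)<0.$$

Thus $\mathbb E\,w(S_j)$ is unimodal in $j$, and $e_k$ is unimodal in $k$.

Let $m_k=(e_0+\dots+e_{k-1})/k$. If $m_{k+1}<m_k$, then $e_k$ is below some earlier term and below $m_{k+1}$. Unimodality gives $e_{k+1}\le e_k<m_{k+1}$, so $m_{k+2}<m_{k+1}$. Hence $m_k$ is unimodal, and its minimum over $\{1,\dots,K\}$ is at an endpoint. ∎

The logarithm in the next lemma comes from testing in the moderate-deviation tail. A similar gain appears, as $\delta\to1$, in the analysis of review strategies in [12].

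**Lemma 3.** Let $u\to\infty$.

(1) Fix $C>0$. If $P:\{0,\dots,u\}\to[0,Cu]$ satisfies $P[1]-P[0]\ge c$, then $P[0]\ge(c-o(1))s_u$, uniformly in $P$.

(2) If cutoff rules $\psi$ have sizes $\alpha=u^{-1/2+o(1)}$, then their cutoffs are $u\varepsilon+o(u)$, and $\psi[1]-\psi[0]\ge(1-o(1))\alpha/s_u$.

*Proof*: Let $X=F_{u,0}-u\varepsilon$ and $y=\sqrt{u\varepsilon(1-\varepsilon)\ln u}$, so that $u\varepsilon/y=s_u$.

(1) By (11), $cu\varepsilon\le yP[0]+Cu\,\mathbb E(X-y)^+$. Put $\xi=(\ln u)/y$. Then

$$\ln\mathbb E\,e^{\xi X}=\tfrac12u\varepsilon(1-\varepsilon)\xi^2+O(u\xi^3)=\tfrac12\ln u+o(1).$$

Since $x^+\le e^{\xi x}/\xi$, we get $\mathbb E(X-y)^+\le(1+o(1))u^{-1/2}/\xi=O(1/\sqrt{\ln u})$. Therefore $yP[0]\ge(c-o(1))u\varepsilon$.

(2) The standardized binomial upper tail at $x$ is asymptotic to the normal tail when $x\to\infty$ and $x=o(u^{1/6})$ [14, Section VII.6]. Hence $\Pr(X>ay)=u^{-a^2/2+o(1)}$ for each fixed $a>0$. The cutoff $t$ satisfies $\Pr(F_{u,0}\ge t+1)\le\alpha\le\Pr(F_{u,0}>t)$, so $t=u\varepsilon+(1+o(1))y$. As $\psi$ vanishes for $f\le t$, (11) gives $\psi[1]-\psi[0]\ge\alpha(t-u\varepsilon)/(u\varepsilon)$. ∎

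## APPENDIX B

### PROOF OF PROPOSITION 1

(1) By (5), Lemma 1 and (3), $n\mu(\rho-c)\ge(1-\delta)\rho\,n\mu$. If $\mu>0$, this gives $c\le\delta\rho$.

(2) Let $\Theta=\{0,1\}$, and prescribe service only from 0-servers to 1-clients. A 0-peer with $f=0$ moves to 1 with probability $1/(n(1-\varepsilon))$, and in all other cases stays at 0. A 1-peer always moves to 0.

Take $\eta(0)=n/(n+1)$. Then (2) gives $u(0)=1$, so a compliant 0-peer moves up with probability $1/n$ and $\eta$ is stationary. With $G=V(1)-V(0)$,

$$V(1)=n\rho+\delta V(0),\qquad V(0)=-c+\delta V(0)+\delta G/n.$$

Hence $G/n=(n\rho+c)/(n+\delta)$. The only nontrivial constraint in (6) is $\delta G/n\ge c$, which is equivalent to $c\le\delta\rho$. ∎

## APPENDIX C

### PROOF OF PROPOSITION 2

*Step 1: the three-reputation norm.* Fix $0<p<p^*$, so that $p<1$ and $c(1+p)/(1+\delta p)<\delta\rho$. Put $\bar\beta=\delta p/(1+\delta p)$, fix $\beta\in(0,\bar\beta)$, and consider the norm (8). Let $p_n=u/n-1$, which tends to $p$.

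The quantity $\pi[0]$ is continuous and nondecreasing in $a$. For fixed $a$ it tends to $\min\{1,a(1-\varepsilon)\beta\}$ by the law of large numbers. So for large $n$ the equation $\pi[0]=p_n$ has a solution, and

$$a\to\frac{p}{(1-\varepsilon)\beta}.\tag{12}$$

By the Chernoff bound,

$$\alpha:=\Pr(F_{u,0}>t)\le\exp\big(-uD(\varepsilon+(1-\varepsilon)\beta\,\|\,\varepsilon)\big).$$

Take $\eta$ proportional to $(n\alpha,1,p_n)$. Then (2) gives $u(1)=n(1+p_n)=u$, and $\eta$ is stationary under rules (i)–(iii). The loss is at most $n^2(\rho-c)\alpha$.

It remains to check (6) for working peers. All values are $O(n)$, so rule (iii) gives $V(0)=O(1)$. With $G=V(2)-V(1)$,

$$V(2)=n\rho+\delta V(1),\qquad V(1)=n\rho-cu+\delta\big(V(1)+p_nG\big)+o(1).$$

Subtracting gives $G=cu/(1+\delta p)+o(n)$, so $\lim G/n<\delta\rho$. The first equation reads $(1-\delta)V(1)=n\rho-G$. Hence $V(1)\ge n\rho+\gamma n$ for some $\gamma>0$ and all large $n$. Writing $W=W_1$, equation (4) now gives

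$$\delta W[0]\ge cu+\gamma n.\tag{13}$$

We have $W(f)=V(1)+G\pi(f)$ for $f\le t$ and $W(f)=V(0)$ for $f>t$. So $W$ is nonincreasing, and $\Lambda_k=\delta(W[0]-W[k])$ is nondecreasing in $k$. Choose $\beta_1<\beta<\beta_2<1$ with $\beta_2<\beta_1\bar\beta/\beta$.

The function $\pi$ is linear with slope $-a/u$ for $f/u\in[t/u-1/a,\ t/u]$. The right endpoint is $\varepsilon+(1-\varepsilon)\beta$. By (12) and $p<1$, the left endpoint converges to a number below $\varepsilon$. By Chebyshev's inequality, uniformly over $k<\beta_1u$, both $F_{u-1,k}$ and $F_{u-1,k}+1$ lie in the linear range with probability $1-o(1)$. For these $k$, (10) and the monotonicity of $W$ give

$$\Lambda_{k+1}-\Lambda_k\ge(1-o(1))\,\delta(1-\varepsilon)\frac{Ga}{u}=\frac{c\bar\beta}{\beta}-o(1).$$

Therefore $\Lambda_k\ge(c\bar\beta/\beta-o(1))\min\{k,\beta_1u\}$ for all $k$. For large $n$, this is at least $kc$ whenever $k\le\beta_2u$.

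Uniformly over $k>\beta_2u$, we have $F_{u,k}>t$ with probability $1-o(1)$, so $W[k]=o(n)$. Then (13) gives $\Lambda_k\ge cu\ge kc$ for large $n$.

The norm is thus an equilibrium for large $n$. Since $\varepsilon+(1-\varepsilon)\bar\beta=(\varepsilon+\delta p)/(1+\delta p)$, letting $\beta\uparrow\bar\beta$ slowly with $n$ gives the exponent $I(p)$. Letting also $p\uparrow p^*$ covers the endpoint. This proves the upper bounds in part (1).

*Step 2: the lower bound in part (1).* In any equilibrium, Lemma 1 gives $u(\theta)\le\bar u:=\delta\rho n/((1-\delta)c)$. Draw a peer from $\eta$ and let it refuse every upload forever. Let $q_j$ be the probability that it has $d=0$ in period $j\ge0$. The deviation is unprofitable, so by (5),

$$\sum_{j\ge0}\delta^jn\rho(1-q_j)\le\frac{n(\rho-c)}{1-\delta},\qquad\text{that is,}\qquad(1-\delta)\sum_{j\ge0}\delta^jq_j\ge\frac c\rho.$$

Fix an integer $T$ with $\delta^T\le c/(2\rho)$. Then $q_j\ge c/(2\rho)$ for some $j<T$.

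A compliant peer loses all its uploads in a period with probability at least $\varepsilon^{\bar u}$. Each of its transition probabilities is thus at least $\varepsilon^{\bar u}$ times that of the refusing peer. By stationarity, $1-\mu\ge\varepsilon^{T\bar u}c/(2\rho)$, which completes part (1).

*Step 3: the matching bound in part (2).* In this range $c>\delta^2\rho$, and $c(1+p)=\delta\rho(1+\delta p)$ has its root in $(0,1]$. This root is $p^*$, which gives the stated formula. Direct substitution shows that

$$\beta_0:=\frac{\delta p^*}{1+\delta p^*}=\frac{\delta(\delta\rho-c)}{(1-\delta)c},\qquad\frac{\delta\rho}{c(1-\beta_0)}=1+p^*.\tag{14}$$

Consider any equilibrium. We may assume $\mu\ge1/2$, since otherwise the loss is linear in $n$. Let $z(\theta)$ be the expected value of $V(\theta')-\rho\,d(\theta')$ at the next reputation $\theta'$ of a compliant $\theta$-peer. By Lemma 1, $z\ge0$. By stationarity, (3) and (5),

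$$\delta\sum_\theta\eta(\theta)z(\theta)=\delta n\mu\Big(\frac{\rho-c}{1-\delta}-\rho\Big)=c\beta_0\,n\mu.$$

Fix $\beta_0<\beta_1<\beta_2<1$, and let $A=\{\theta:u(\theta)\ge1,\ \delta z(\theta)\le c\beta_1u(\theta)\}$. Outside $A$ we have $u\le\delta z/(c\beta_1)$. Hence (3) gives

$$\sum_{\theta\in A}\eta(\theta)u(\theta)\ge(1-\beta_0/\beta_1)\,n\mu.\tag{15}$$

For $\theta\in A$ and $u=u(\theta)$, Lemma 1 and the definition of $z$ give

$$cu\le\delta W_\theta[0]\le\delta\rho n+c\beta_1u.\tag{16}$$

So $u\le Mn$, where $M=\delta\rho/(c(1-\beta_1))$. With (15), this yields $\eta(A)\ge(1-\beta_0/\beta_1)/(2M)$.

Let a peer with $\theta\in A$ refuse each upload independently with probability $\beta_2$, for one period. Then $f\sim\mathrm{Bin}(u,\varepsilon')$ with $\varepsilon'=\varepsilon+(1-\varepsilon)\beta_2$. Let $Q'$ be the probability that it has $d=0$ in the next period, and let $Q(\theta)$ be the same probability under compliance. Average (6) over the number of refusals, and use $V\ge\rho d$ and (16):

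$$\delta\rho n(1-Q')\le\delta W_\theta[0]-c\beta_2u\le\delta\rho n-c(\beta_2-\beta_1)u.$$

As $u\ge1$, it follows that $Q'\ge c(\beta_2-\beta_1)/(\delta\rho n)$.

We finish with the usual change of measure from hypothesis testing. For $\nu>1$, let

$$D_\nu=\frac1{\nu-1}\ln\big[(\varepsilon')^\nu\varepsilon^{1-\nu}+(1-\varepsilon')^\nu(1-\varepsilon)^{1-\nu}\big]\ge0.$$

Under compliance, the likelihood ratio of $\mathrm{Bin}(u,\varepsilon')$ to $\mathrm{Bin}(u,\varepsilon)$ has $\nu$-th moment $e^{(\nu-1)uD_\nu}$. Hölder's inequality gives $Q'\le(e^{uD_\nu}Q(\theta))^{(\nu-1)/\nu}$. By stationarity,

$$1-\mu\ge\sum_{\theta\in A}\eta(\theta)Q(\theta)\ge\frac{1-\beta_0/\beta_1}{2M}\Big(\frac{c(\beta_2-\beta_1)}{\delta\rho n}\Big)^{\nu/(\nu-1)}e^{-MnD_\nu}.$$

The right side does not depend on the norm, so $\limsup-\frac1n\ln\Delta^*(n)\le MD_\nu$. Let $\nu\downarrow1$, so that $D_\nu\to D(\varepsilon'\|\varepsilon)$, and then let $\beta_1,\beta_2\downarrow\beta_0$. By (14), the bound tends to $I(p^*)$. With Step 1, this proves part (2).

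*Step 4: the boundary case.* Let $c=\delta\rho$. By (3) and (5), $V$ and $\rho d$ have the same mean under $\eta$. Lemma 1 then forces $V=\rho d$, and (4) gives $\delta W_\theta[0]=cu$, where $u=u(\theta)$.

The function $P=\delta(n\rho-W_\theta)$ takes values in $[0,cn]$ and has $P[0]=c(n-u)$. In particular $u\le n$. If $u\ge n-s_n$, then $u\sim n$, and (6) and Lemma 3(1) give $n-u\ge(1-o(1))s_n$. Thus every load is at most $n-(1-o(1))s_n$. By (3), $\Delta_\kappa\ge(1-o(1))(\rho-c)s_n$.

For the construction, fix $\xi>0$ and let $u=n-\lceil(1+\xi)s_n\rceil$. Let $\psi$ be the cutoff rule on $\{0,\dots,u\}$ of size $1-u/n$. Take $\Theta=\{0,1\}$, and let all peers serve exactly the 1-clients. Every peer moves to 0 with probability $\psi(f)$ and to 1 otherwise.

With $\eta(1)=u/n$, all loads equal $u$, the distribution is stationary, and $V(1)-V(0)=n\rho$. Constraint (6) becomes $\psi[k]-\psi[0]\ge k/n$. For large $n$ it holds at $k=1$ by Lemma 3(2), and at $k=u$ with equality because $\psi(u)=1$. Lemma 2 covers the other $k$. The loss is $(\rho-c)(n-u)$, and letting $\xi\downarrow0$ proves part (3). ∎

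## APPENDIX D

### PROOF OF PROPOSITION 3

(1) Suppose a threshold norm sustains sharing, and take a recurrent class containing an active reputation. One-period utilities are nonnegative, and positive at active reputations, so $V>0$ on this class. Let $\theta^*$ maximize $V$ on it, with value $V^*$. An inactive reputation in the class has $V\le\delta V^*$, so $\theta^*$ is active.

Put $\varphi=1-W_{\theta^*}/V^*$, which takes values in $[0,1)$. By (4), $V^*=n(\rho-c)/(1-\delta+\delta\varphi[0])$. Constraint (6) at $k=1$ and $k=n$ then gives $c/(\rho-c)\le\Phi(\varphi)$. Multiply $\varphi$ by a constant slightly above 1. The result $\tilde\varphi$ still takes values in $[0,1]$, and $\Phi(\tilde\varphi)>\Phi(\varphi)$ because $1-\delta>0$.

Let $\psi$ be the cutoff rule of size $\tilde\varphi[0]$, with cutoff $t$. As in the Neyman–Pearson lemma, $(\psi(f)-\tilde\varphi(f))(f-\lceil t\rceil)\ge0$ for all $f$. By (11), $\psi[1]\ge\tilde\varphi[1]$. Also $\psi(n)\ge\tilde\varphi(n)$: either $\psi(n)=1$, or $\psi$ vanishes below $n$ and $\psi(n)\varepsilon^n=\tilde\varphi[0]\ge\tilde\varphi(n)\varepsilon^n$. Hence

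$$\Phi_n\ge\Phi(\psi)\ge\Phi(\tilde\varphi)>\frac c{\rho-c}.$$

Conversely, let $\psi$ be a cutoff rule with $\Phi(\psi)>c/(\rho-c)$. Take $L=h=1$. An active peer becomes inactive with probability $\psi(f)$, and an inactive peer returns with probability $q>0$. Then $\mu>0$ and

$$V(1)-V(0)=\frac{n(\rho-c)}{1-\delta+\delta\psi[0]+\delta q}.$$

For small $q$, constraint (6) holds at $k=1$ and $k=n$. By Lemma 2 it holds for all $k$.

(2) Let the tracker sample $n$ of an active peer's $n'$ uploads uniformly, and apply the old scheme to the sample. This is a randomized function of $f$. Under compliance the transitions are unchanged, so $\eta$ is unchanged and $V$ is multiplied by $n'/n$. If a peer refuses $k$ uploads, the sample contains $kn/n'$ refusals on average. By (6) for the old norm, its discounted continuation utility falls by at least $(n'/n)\,c\,(kn/n')=kc$. ∎

### PROOF OF PROPOSITION 4

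*Lower bound.* It suffices to consider threshold equilibria with $\Delta_\kappa\le cs_n/\delta$, for which $\mu=1-o(1)$. Let $\theta^*$ maximize $V$, with value $V^*>0$. As above, $\theta^*$ is active. The function $P=\delta(V^*-W_{\theta^*})$ takes values in $[0,n\rho/(1-\delta)]$. By (4), (6) and Lemma 3(1),

$$\ell:=P[0]=n(\rho-c)-(1-\delta)V^*\ge(c-o(1))s_n.$$

Every active $\theta$ has $\delta W_\theta[0]=V(\theta)-n(\rho-c)\le\delta V^*-\ell$, and every $\theta$ has $W_\theta[0]\le V^*$. By stationarity,

$$\sum_\theta\eta(\theta)\big(V^*-V(\theta)\big)=\sum_\theta\eta(\theta)\big(V^*-W_\theta[0]\big)\ge\frac{\mu\ell}\delta.$$

Then (5) gives $\Delta_\kappa\ge\ell+(1-\delta)\mu\ell/\delta\ge\mu\ell/\delta\ge(1-o(1))cs_n/\delta$.

*Upper bound.* Since $c<\delta\rho$, we can fix $L\ge2$ with $\delta(1-\delta^L)(\rho-c)>(1-\delta)c$. Fix $\xi>0$ and $0<\gamma<\min\{1/2,\ \delta(\rho-c)/(2c)\}$. Let $t'=n(\varepsilon+(1-\varepsilon)\gamma)$, and let $\psi$ be the cutoff rule on $\{0,\dots,n\}$ of size

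$$\alpha=\frac{(1+\xi)\,c\,s_n}{\delta n(\rho-c)}.$$

Take $h=L$, and let inactive peers climb one level per period. An active peer moves to 0 if $f>t'$. Otherwise it moves to $L-1$ with probability $\psi(f)$ and stays at $L$ with the remaining probability.

For large $n$, Lemma 3(2) gives $\psi(f)=1$ whenever $f>t'$. We have $V(\theta)=\delta^{L-\theta}V(L)$, and $V(L)\sim n(\rho-c)/(1-\delta)$ because $\alpha\to0$. The penalty for $f$ undelivered chunks is

$$\delta\big(V(L)-W_L(f)\big)=\delta(1-\delta)V(L)\,\psi(f)+\delta(\delta-\delta^L)V(L)\,\mathbf 1\{f>t'\}.$$

Let $K=\lceil2\gamma n\rceil$. Uniformly over $k\ge K$, we have $F_{n,k}>t'$ with probability $1-o(1)$. Refusing $k$ uploads then raises the expected penalty by $(1-o(1))\delta(1-\delta^L)V(L)$, which exceeds $nc$ for large $n$.

For $1\le k\le K$, refusals cannot lower the expectation of the second term. By Lemmas 2 and 3(2), and since $\psi[K]-\psi[0]\to1$, they raise that of the first term by at least

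$$k\,(1-o(1))\,\delta n(\rho-c)\min\Big\{\frac\alpha{s_n},\ \frac1K\Big\}.$$

This exceeds $kc$ for large $n$, by the choice of $\alpha$ and $\gamma$. So (6) holds.

The inactive mass is at most $\alpha+L\Pr(F_{n,0}>t')$, and the second term is exponentially small. Hence $\Delta_\kappa\le(1+\xi+o(1))cs_n/\delta$. Letting $\xi\downarrow0$ completes the proof. ∎

## APPENDIX E

### TABLES

Table 1. Supremum of sustainable $c/r$ for $\delta=0.8$ and $\varepsilon=0.1$

| $n$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Protocols in (1), any $h$ | 0.648 | 0.583 | 0.425 | 0.251 | 0.088 |
| Threshold norms (Proposition 3) | 0.648 | 0.648 | 0.679 | 0.691 | 0.700 |
| All norms (Proposition 1) | at most 0.720 | 0.720 | 0.720 | 0.720 | 0.720 |
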